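# A Short Proof of the Covert Scaling Law for MIMO AWGN Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the scaling law of Bendary, Abdelaziz, and Koksal for covert communication over multiple-input multiple-output (MIMO) additive white Gaussian noise (AWGN) channels. As in their theorem, the channel matrices are fixed, known, and of any rank, the codebook is secret, and covertness is a fixed positive bound on a Kullback-Leibler (KL) divergence. The converse applies one consequence of Jensen's inequality twice. In the achievability proof, a single exponential moment of random signs gives both covertness and reliability. We obtain the log-determinant characterization, the optimality of Gaussian inputs in that characterization, and the exact constant. The proof needs no single-letterization, Lagrange multipliers, or earlier coding theorem.**

***Index Terms*—Covert communication, MIMO AWGN, square-root law, KL divergence.**

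## I. Introduction

Encryption protects the content of a wireless transmission, but an observer can still notice that it took place. In covert communication, a transmitter, Alice, must deliver a message to a receiver, Bob, while the observation of an adversary, Willie, stays statistically close to noise. Over a scalar AWGN channel, this limits Alice to the order of $\sqrt n$ nats in $n$ channel uses [2]. The exact constant was found by Wang, Wornell, and Zheng [3], and the required key length was studied by Bloch [4].

Bendary, Abdelaziz, and Koksal [1, Theorems 1 and 2] determined the corresponding constant $L$ for MIMO AWGN channels with a secret codebook. Their converse reduces the rate and the KL constraint to single-letter form, and their achievability proof analyzes the information density of a Gaussian codebook. They then evaluate $L$ through the generalized singular value decomposition (GSVD) and the Karush-Kuhn-Tucker (KKT) conditions.

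Later proofs pursue finer questions and use heavier tools. For matrices of full column rank, Wang and Bloch [5] obtained the constant in closed form. Their main result concerns variational distance and uses the Berry-Esseen theorem, a low-power subcode, and a Lagrangian power design. Under the same rank assumption and maximal error probability, Liu, Wang, and Zhou [6] found the second-order term for the KL constraint, using truncated Gaussian codebooks, expurgation, and the Berry-Esseen theorem. For the scalar channel, Bouette, Luzzi, and Bloch [7] analyzed antipodal signaling through a sixth-order bound on $\log\cosh$ and moderate deviations.

Our aim is to prove [1, Theorems 1 and 2], for all ranks, with as little machinery as possible. The constant is known, and we do not address optimal key lengths, second-order terms, or the keyless results of [1]. The contributions are as follows:

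- **Converse.** One change of measure bounds the message size by Bob's received energy. A second bounds that energy by Willie's divergence. Both act on the whole block and hold at every blocklength.
- **Achievability.** With quadrature phase-shift keying (QPSK), the inequality $\cosh x\le e^{x^2/2}$ controls both Willie's divergence and Bob's decoding error. No codeword is truncated or expurgated.
- **Evaluation.** The two bounds meet at a Frobenius norm, so no power allocation problem has to be solved. The GSVD serves only to restate the answer in the notation of [1].

Several ingredients are borrowed. The quadratic statistic in our converse, and antipodal signaling with our power allocation, appear in [5], which is the closest work. Decoding by a likelihood ratio against pure noise follows [4]. The change of measure is the Donsker-Varadhan inequality, used as in the transportation method [8]. It was recently applied in a covert converse for noncoherent fading [9]. Comparisons between the KL and $\chi^2$ divergences under a bounded likelihood ratio are standard [10], and one-time padding of phase-shift symbols appears in [2], [11]. What we add is the short argument that results from combining them.

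*Organization:* Section II gives the model and Section III states the scaling law. Section IV briefly treats large arrays and Section V concludes. The two theorems are proved in the appendices.

*Notations:* Logarithms are natural. We write $\mathbf K^\dagger$, $\mathbf K^+$, $|\mathbf K|$, and $\|\mathbf K\|_F$ for the conjugate transpose, pseudoinverse, determinant, and Frobenius norm. The KL divergence is $\mathcal D$ and mutual information is $\mathrm I$. For $x\ge0$ and $\mathbf K\succeq\mathbf 0$, let
$$\psi(x)=x-\log(1+x),\qquad \Psi(\mathbf K)=\operatorname{tr}\mathbf K-\log|\mathbf I+\mathbf K|.$$
Since $0\le\psi(x)\le x^2/2$, we have $0\le\Psi(\mathbf K)\le\frac12\|\mathbf K\|_F^2$.

## II. System Model

Alice, Bob, and Willie have $N_a$, $N_b$, and $N_w$ antennas. The complex channel matrices $\mathbf H_b,\mathbf H_w$ are fixed and known, and the noise variances are $\sigma_b^2,\sigma_w^2>0$. Put $\mathbf A=\mathbf H_b/\sigma_b$ and $\mathbf B=\mathbf H_w/\sigma_w$. After rescaling, the outputs at time $t$ are
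$$\mathbf Y_{b,t}=\mathbf A\mathbf X_t+\mathbf Z_{b,t},\qquad \mathbf Y_{w,t}=\mathbf B\mathbf X_t+\mathbf Z_{w,t},$$
with independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ noise vectors. Fix $P>0$, $\delta_{kl}>0$, and $0<\epsilon<1$, and write $\delta=2\delta_{kl}^2$.

**Definition 1.** A *code* carries a message $M$, uniform on a finite set $\mathcal M$, using an independent secret $S$ shared by Alice and Bob. Every codeword satisfies $\sum_{t=1}^n\|\mathbf x_t(m,s)\|^2\le nP$. Bob recovers $M$ from $(\mathbf Y_b^n,S)$ with average error probability at most $\epsilon$. The code is *covert* if
$$\mathcal D(\mathbb P_{\mathbf Y_w^n}\|\mathbb P_{\mathbf Z_w^n})\le\delta,$$
where $\mathbb P_{\mathbf Y_w^n}$ is averaged over $M$ and $S$.

In [1], the secret is either the codebook itself or a one-time pad. Our converse allows any secret, and our achievability proof covers both choices.

**Definition 2.** Let $R(n,\epsilon,\delta_{kl})$ be the supremum of $\frac1n\log|\mathcal M|$ over covert codes, and let $R(n,\epsilon)$ be the supremum over all codes. The *scaling* is
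$$L=\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\sqrt{n/\delta}\;R(n,\epsilon,\delta_{kl}).$$

**Definition 3.** There is a *usable null-space* if some $\mathbf x$ has $\mathbf B\mathbf x=\mathbf 0$ and $\mathbf A\mathbf x\ne\mathbf 0$. In that case set $\gamma=\infty$. Otherwise set
$$\mathbf T=\mathbf A\mathbf B^+,\qquad \mathbf G=\mathbf T^\dagger\mathbf T,\qquad \gamma=\|\mathbf G\|_F .$$

Without a usable null-space, $\ker\mathbf B\subseteq\ker\mathbf A$, and hence $\mathbf A=\mathbf T\mathbf B$. Thus $\mathbf T$ maps Willie's noiseless signal to Bob's. The range of $\mathbf G$ lies in that of $(\mathbf B^+)^\dagger$, which is the range of $\mathbf B$.

**Problem 1.** Determine $L$ for every pair $(\mathbf H_b,\mathbf H_w)$.

## III. The Scaling Law with a Secret Codebook

Define the single-letter value
$$F_n=\max\Big\{\log|\mathbf I+\mathbf A\mathbf Q\mathbf A^\dagger|\ :\ \mathbf Q\succeq\mathbf 0,\ \operatorname{tr}\mathbf Q\le P,\ \Psi(\mathbf B\mathbf Q\mathbf B^\dagger)\le\delta/n\Big\}.\tag{1}$$
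The first theorem is [1, Theorem 1], together with the value of the limit.

**Theorem 1.** *For all channel matrices, the scaling with a secret codebook is*
$$L=\lim_{n\to\infty}\sqrt{n/\delta}\;F_n=\sqrt2\,\gamma .$$
*Among all inputs with $\mathbb E[\mathbf X\mathbf X^\dagger]=\mathbf Q$, the input $\mathcal{CN}(\mathbf 0,\mathbf Q)$ both maximizes $\mathrm I(\mathbf X;\mathbf Y_b)$ and minimizes $\mathcal D(\mathbb P_{\mathbf Y_w}\|\mathbb P_{\mathbf Z_w})$. The extreme values are $\log|\mathbf I+\mathbf A\mathbf Q\mathbf A^\dagger|$ and $\Psi(\mathbf B\mathbf Q\mathbf B^\dagger)$.*

*Proof:* See Appendix A. In outline, Bob decodes at most about one nat per unit of received energy. Willie can monitor that energy through $\sum_t\|\mathbf T\mathbf Y_{w,t}\|^2$, which limits it to about $\gamma\sqrt{2n\delta}$. QPSK along the eigenvectors of $\mathbf G$ attains both limits. ∎

The second theorem uses the GSVD [12]. Let $N$ be the rank of the matrix obtained by stacking $\mathbf H_w$ and $\mathbf H_b$. The GSVD provides an $N\times N_a$ matrix $\mathbf V$ of rank $N$ such that
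$$\mathbf H_u^\dagger\mathbf H_u=\mathbf V^\dagger\operatorname{diag}(\lambda_{u,1},\dots,\lambda_{u,N})\mathbf V,\qquad u\in\{b,w\},\tag{2}$$
where $\lambda_{u,i}\ge0$ and $\lambda_{b,i}+\lambda_{w,i}>0$. For any maximizer $\mathbf Q_n^*$ in (1), the power in direction $i$ is $q_i^*=(\mathbf V\mathbf Q_n^*\mathbf V^\dagger)_{ii}$. Its share of the divergence is
$$c_{i,n}=\frac{\psi(q_i^*\lambda_{w,i}/\sigma_w^2)}{\Psi(\mathbf B\mathbf Q_n^*\mathbf B^\dagger)} .$$
These shares are treated as constants in [1, Theorem 2]. Since they are defined separately for each $n$, we prove that they converge and use their limits.

**Theorem 2.** *If $\mathbf H_b=\mathbf 0$, then $L=0$. If some $\lambda_{w,i}=0$, then $L=\infty$. In all other cases,*
$$L=\sum_{i=1}^N\sqrt{2c_i}\,g_i,\qquad\text{where}\quad g_i=\frac{\sigma_w^2\lambda_{b,i}}{\sigma_b^2\lambda_{w,i}},\quad c_i=\lim_{n\to\infty}c_{i,n}=\frac{g_i^2}{\sum_kg_k^2}.$$
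*Against any covert code, Willie's false-alarm and missed-detection probabilities sum to at least $1-\delta_{kl}$.*

*Proof:* See Appendix B. The $g_i$ are the eigenvalues of $\mathbf G$ on the range of $\mathbf B$, and the formula restates $L=\sqrt2\gamma$. ∎

**Remark 1.** If all the $g_i$ equal $g$, then $L=\sqrt{2N}\,g$, which is the well-conditioned case of [1]. With a usable null-space, Appendix A gives a positive covert rate, in addition to $L=\infty$.

## IV. When Does a Large Array Remove the Constraint?

This section is not needed for Theorems 1 and 2. It applies the same energy viewpoint to the massive MIMO regime of [1, Section V]. A linear array with normalized spacing $\Delta$ has unit transmit signatures $\mathbf u(\Omega)=N_a^{-1/2}(e^{-j2\pi k\Delta\Omega})_{k=0}^{N_a-1}$. For $\Omega=\Omega_1-\Omega_2$ with $\Delta\Omega\notin\mathbb Z$,
$$|\mathbf u(\Omega_1)^\dagger\mathbf u(\Omega_2)|=f(\Omega):=\left|\frac{\sin(\pi N_a\Delta\Omega)}{N_a\sin(\pi\Delta\Omega)}\right|.\tag{3}$$
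Each $\mathbf H_r$, $r\in\{b,w\}$, is a finite sum of paths $\xi_{r,i}\sqrt{N_aN_r}\,\mathbf e_{r,i}\mathbf u(\Omega_{r,i})^\dagger$ with unit vectors $\mathbf e_{r,i}$. The receive arrays, path gains, and path directions stay fixed as $N_a$ grows.

**Proposition 1.** *Fix $\Delta$, $n$, $\epsilon$, and $\delta_{kl}>0$. If $\Delta(\Omega_{b,i}-\Omega_{w,k})\notin\mathbb Z$ for all $i,k$, then $R(n,\epsilon,\delta_{kl})=R(n,\epsilon)$ for all large $N_a$. The codes do not depend on $\mathbf H_w$.*

*Proof:* Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of the $\mathbf u(\Omega_{b,i})$. Applying it to every letter of a code preserves Bob's signal and does not increase the power. By (3), the Gram matrix of Bob's distinct signatures tends to $\mathbf I$, and $\|\mathbf B\mathbf u(\Omega_{b,i})\|^2=O(1/N_a)$. Hence $\|\mathbf B\boldsymbol\Pi\|_F^2=O(1/N_a)$. By (7) in Appendix A, Willie's divergence is at most his received energy, which is at most $nP\|\mathbf B\boldsymbol\Pi\|_F^2\to0$. ∎

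**Remark 2.** For unit-rank channels, a Gaussian input of power $P$ aimed at Bob has divergence $n\psi(x)$, where $x=P\xi_w^2N_wN_af(\Omega_b-\Omega_w)^2/\sigma_w^2$. This is at most $\delta$ exactly when $x\le-W_{-1}(-e^{-1-\delta/n})-1$, where $W_{-1}$ is the lower branch of the Lambert function. Substituting (3) gives the antenna bound of [1, Theorem 4].

We do not claim the fixed-array-length alternative of [1, Theorems 4 and 5], which fails at full power in this model. If $L_a=N_a\Delta$ is fixed and $L_a(\Omega_b-\Omega_w)\notin\mathbb Z$, then $f$ has a nonzero limit, so $x\to\infty$.

## V. Conclusion

For fixed, known MIMO AWGN channels with a secret codebook, the covert scaling under a KL constraint is determined by the energy Alice can deliver to Bob. Without a usable null-space, a change of measure and a QPSK code give matching bounds, and $L=\sqrt2\|\mathbf G\|_F$. With one, the same code has a positive rate. It would be interesting to find an equally short derivation of the second-order term in [6].

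## Appendix A: Proof of Theorem 1

For distributions $\mathbb P_1,\mathbb P_0$ and a $\mathbb P_1$-integrable function $h$,
$$\mathbb E_1[h]\le\mathcal D(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0[e^h].\tag{4}$$
Indeed, if the divergence is finite and $\ell=d\mathbb P_1/d\mathbb P_0$, Jensen's inequality gives $\mathbb E_1\log(e^h/\ell)\le\log\mathbb E_0[e^h]$.

Let $\mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ in any dimension. For Hermitian $\mathbf W\prec\mathbf I$,
$$\mathbb E\,e^{\mathbf Z^\dagger\mathbf W\mathbf Z}=|\mathbf I-\mathbf W|^{-1}.\tag{5}$$
The likelihood ratio of $\mathbf u+\mathbf Z$ against $\mathbf Z$ is $\Lambda_{\mathbf u}(\mathbf y)=\exp(2\operatorname{Re}\mathbf u^\dagger\mathbf y-\|\mathbf u\|^2)$. Since $2\operatorname{Re}\mathbf u^\dagger\mathbf Z\sim\mathcal N(0,2\|\mathbf u\|^2)$,
$$\log\Lambda_{\mathbf u}(\mathbf u+\mathbf Z)\sim\mathcal N(\|\mathbf u\|^2,2\|\mathbf u\|^2),\qquad \mathbb E\,\Lambda_{\mathbf v}(\mathbf u+\mathbf Z)=e^{2\operatorname{Re}\mathbf v^\dagger\mathbf u}.\tag{6}$$

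### Converse

We may assume $\gamma<\infty$. Take a covert code, and let $\mathcal E=\sum_t\mathbb E\|\mathbf A\mathbf X_t\|^2$ be Bob's received energy.

*1) Decoding at Bob:* Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of $(M,S,\mathbf Y_b^n)$ and $(M,S,\mathbf Z_b^n)$. By (6), their divergence is $\mathcal E$. Let $h=\log|\mathcal M|$ when the decoder outputs $M$, and $h=0$ otherwise. Under $\mathbb P_0$ the decoder's input is independent of $M$, so it is correct with probability at most $1/|\mathcal M|$. Thus $\mathbb E_0[e^h]\le2$, and (4) gives
$$(1-\epsilon)\log|\mathcal M|\le\mathcal E+\log2 .$$

*2) The KL constraint at Willie:*

**Lemma 1.** *Let $\gamma<\infty$ and $d>0$. Any input $\mathbf X^n$ with finite second moments and $\mathcal D(\mathbb P_{\mathbf Y_w^n}\|\mathbb P_{\mathbf Z_w^n})\le d$ satisfies*
$$\mathcal E\le\gamma\big(\sqrt{2nd}+d\big).$$

*Proof:* If $\gamma=0$, then $\mathbf A=\mathbf 0$ and $\mathcal E=0$. Otherwise let $0<\theta<1/\gamma$, and apply (4) to Willie's two laws with $h=\theta\sum_t\|\mathbf T\mathbf y_t\|^2$. Since $\mathbf T\mathbf B=\mathbf A$, we have $\mathbb E_1[h]=\theta(\mathcal E+n\operatorname{tr}\mathbf G)$. The eigenvalues $\mu_i$ of $\mathbf G$ lie in $[0,\gamma]$ and satisfy $\sum_i\mu_i^2=\gamma^2$. By (5),
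$$\theta\mathcal E\le d+n\sum_i\big[-\log(1-\theta\mu_i)-\theta\mu_i\big]\le d+\frac{n\theta^2\gamma^2}{2(1-\theta\gamma)},$$
where we used $\sum_{k\ge2}x^k/k\le x^2/(2(1-x))$ for $0\le x<1$. With $\theta\gamma=s/(1+s)$, this reads $\mathcal E\le\gamma(d+d/s+ns/2)$. Take $s=\sqrt{2d/n}$. ∎

The two steps give, at every blocklength,
$$(1-\epsilon)\,nR(n,\epsilon,\delta_{kl})\le\gamma\big(\sqrt{2n\delta}+\delta\big)+\log2 .$$
Therefore $L\le\sqrt2\gamma$.

### Achievability

Let $s_1,s_2,\dots$ be independent and uniform on $\{(\pm1\pm j)/\sqrt2\}$.

**Lemma 2.** *Let $\mathbf a_1,\dots,\mathbf a_r$ be nonzero orthogonal vectors. Put $\mathbf U=\sum_is_i\mathbf a_i$, $\rho=\sum_i\|\mathbf a_i\|^2$, and $\kappa=\sum_i\|\mathbf a_i\|^4$.*

*(a) $\mathcal D(\mathbb P_{\mathbf U+\mathbf Z}\|\mathbb P_{\mathbf Z})\le\frac12e^{\rho}(e^\kappa-1)$.*

*(b) Let $\tau=n\rho-2\sqrt{n\rho/\epsilon}$. Draw $\lceil\frac\epsilon2e^{\tau-n\kappa}\rceil$ codewords of length $n$, with all letters independent copies of $\mathbf U$. Over the channel $\mathbf u\mapsto\mathbf u+\mathbf Z$, a receiver who knows the codebook can decode with error probability at most $\epsilon$, averaged over the codebook.*

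*Proof:* By orthogonality, $\|\mathbf U\|^2=\rho$ always. Let $\mathbf U'$ be an independent copy of $\mathbf U$. Each $2\operatorname{Re}(\overline{s_i'}s_i)$ is a sum of two independent uniform signs. Hence (6) gives the moment bound
$$\mathbb E\,\Lambda_{\mathbf U'}(\mathbf U+\mathbf Z)=\mathbb E\,e^{2\operatorname{Re}(\mathbf U')^\dagger\mathbf U}=\prod_i\cosh^2\|\mathbf a_i\|^2\le e^\kappa.\tag{$*$}$$

(a) The likelihood ratio of $\mathbf U+\mathbf Z$ against $\mathbf Z$ is $\ell(\mathbf y)=\mathbb E\,\Lambda_{\mathbf U'}(\mathbf y)$. Since $\mathbb E\,\mathbf U'=\mathbf 0$, Jensen's inequality gives $\ell\ge e^{-\rho}$ everywhere. On $[e^{-\rho},\infty)$, the second derivative of $x\log x$ is at most $e^\rho$. Taylor's theorem at $1$ therefore gives
$$\ell\log\ell\le(\ell-1)+\tfrac12e^\rho(\ell-1)^2 .$$
Take expectations at $\mathbf Z$. The claim follows because $\mathbb E\,\ell(\mathbf Z)=1$ and, by $(*)$, $\mathbb E[\ell(\mathbf Z)^2]=\mathbb E\,\ell(\mathbf U+\mathbf Z)\le e^\kappa$.

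(b) The receiver outputs the unique message whose codeword $\mathbf u^n$ has $\log\Lambda_{\mathbf u^n}(\mathbf y^n)>\tau$, and otherwise declares an error. By (6), the statistic of the transmitted codeword is $\mathcal N(n\rho,2n\rho)$. By Chebyshev's inequality, it fails the test with probability at most $\epsilon/2$. By $(*)$, independence across time, and Markov's inequality, each other codeword passes with probability at most $e^{n\kappa-\tau}$. There are at most $\frac\epsilon2e^{\tau-n\kappa}$ of them, so the union bound completes the proof. ∎

If $\gamma=0$, there is nothing to prove. In the two remaining cases, the secret is a codebook whose letters are independent copies of a vector $\mathbf X$. Willie's outputs are then independent and identically distributed, so his divergence is $n$ times that of one letter.

*1) The case $0<\gamma<\infty$:* Let $\mathbf v_i$ be orthonormal eigenvectors for the positive eigenvalues $\mu_i$ of $\mathbf G$, and put
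$$\mathbf X=\sum_is_i\sqrt{\theta\mu_i}\;\mathbf B^+\mathbf v_i,\qquad\text{where $\theta>0$ solves}\quad\tfrac12e^{\theta\operatorname{tr}\mathbf G}\big(e^{\theta^2\gamma^2}-1\big)=\frac\delta n .$$
The left side of this equation increases continuously from $0$ to $\infty$. Thus $\theta$ exists, tends to $0$, and satisfies $\theta\gamma=(1+o(1))\sqrt{2\delta/n}$. In particular, every codeword meets the power constraint for large $n$.

Willie's signal has the orthogonal components $\sqrt{\theta\mu_i}\,\mathbf v_i$, because each $\mathbf v_i$ lies in the range of $\mathbf B$. For him, $\rho=\theta\operatorname{tr}\mathbf G$ and $\kappa=\theta^2\gamma^2$. The code is therefore covert by Lemma 2(a).

Bob's signal has the components $\sqrt{\theta\mu_i}\,\mathbf T\mathbf v_i$. Since $\mathbf T^\dagger\mathbf T=\mathbf G$, they are orthogonal with squared norms $\theta\mu_i^2$. For him, $n\rho=n\theta\gamma^2=(1+o(1))\gamma\sqrt{2n\delta}$ and $n\kappa=O(1)$. Lemma 2(b) gives $\log|\mathcal M|\ge(1-o(1))\gamma\sqrt{2n\delta}$. Hence $L\ge\sqrt2\gamma$.

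*2) The case $\gamma=\infty$:* Choose $\mathbf x_0$ with $\mathbf B\mathbf x_0=\mathbf 0$, scaled so that $\|\mathbf x_0\|^2\le P$ and $0<\rho=\|\mathbf A\mathbf x_0\|^2<1$. Put $\mathbf X=s_1\mathbf x_0$. Willie sees only noise, and Lemma 2(b) gives $\log|\mathcal M|\ge n(\rho-\rho^2)-O(\sqrt n)$. Hence $L=\infty$.

*3) A one-time pad as the secret:* In either case, fix and publish one codebook with error probability at most $\epsilon$. Alice multiplies every symbol $s_i$ by an independent, uniform, secret fourth root of unity. Willie's law is the same as above. Bob undoes the phases along his orthogonal components, which is a unitary operation and preserves the law of the noise.

### The single-letter expression

*1) Gaussian inputs:* Let $\mathbf Y=\mathbf U+\mathbf Z$, where $\mathbf U$ is now any vector independent of $\mathbf Z$ with $\mathbb E[\mathbf U\mathbf U^\dagger]=\mathbf K$. Factoring $\Lambda_{\mathbf U}$ through the density of $\mathbf Y$ and using (6) gives
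$$\mathrm I(\mathbf U;\mathbf Y)+\mathcal D(\mathbb P_{\mathbf Y}\|\mathbb P_{\mathbf Z})=\mathbb E\log\Lambda_{\mathbf U}(\mathbf Y)=\operatorname{tr}\mathbf K.\tag{7}$$
Apply (4) and (5) with $h=\mathbf y^\dagger\big(\mathbf I-(\mathbf I+\mathbf K)^{-1}\big)\mathbf y$, whose mean under $\mathbb P_{\mathbf Y}$ is $\operatorname{tr}\mathbf K$. This gives $\mathcal D(\mathbb P_{\mathbf Y}\|\mathbb P_{\mathbf Z})\ge\Psi(\mathbf K)$, and then $\mathrm I(\mathbf U;\mathbf Y)\le\log|\mathbf I+\mathbf K|$ by (7). Both are equalities for $\mathbf U\sim\mathcal{CN}(\mathbf 0,\mathbf K)$, since $e^h$ is then proportional to the likelihood ratio. Taking $\mathbf U=\mathbf A\mathbf X$ and $\mathbf U=\mathbf B\mathbf X$ proves the claims about Gaussian inputs.

*2) The limit of $F_n$:* If $\gamma=\infty$, the choice $\mathbf Q=\mathbf x_0\mathbf x_0^\dagger$ bounds $F_n$ away from zero. If $\gamma=0$, then $F_n=0$. Otherwise, apply Lemma 1 to one Gaussian letter with $d=\delta/n$. Every feasible $\mathbf Q$ satisfies
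$$\log|\mathbf I+\mathbf A\mathbf Q\mathbf A^\dagger|\le\operatorname{tr}(\mathbf A\mathbf Q\mathbf A^\dagger)\le\gamma\big(\sqrt{2\delta/n}+\delta/n\big).$$
For the lower bound, take $\mathbf Q=\theta\,\mathbf B^+\mathbf G(\mathbf B^+)^\dagger$ with $\theta\gamma=\sqrt{2\delta/n}$. It is feasible for large $n$, because $\operatorname{tr}\mathbf Q\to0$ and $\Psi(\mathbf B\mathbf Q\mathbf B^\dagger)=\Psi(\theta\mathbf G)\le\delta/n$. Its value is
$$\theta\gamma^2-\Psi(\theta\,\mathbf T\mathbf G\mathbf T^\dagger)=\gamma\sqrt{2\delta/n}-O(1/n).$$
In every case, $\sqrt{n/\delta}\,F_n\to\sqrt2\gamma$. ∎

## Appendix B: Proof of Theorem 2

By Pinsker's inequality, Willie's two laws are within variational distance $\sqrt{\delta/2}=\delta_{kl}$, which gives the detection bound. If $\mathbf H_b=\mathbf 0$, then $\gamma=0$. By (2), a usable null-space exists exactly when some $\lambda_{w,i}=0$. Theorem 1 settles both cases, so assume that neither holds.

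*1) The eigenvalues:* Choose $\mathbf d_i$ so that $\mathbf V\mathbf d_i$ is $\sigma_w/\sqrt{\lambda_{w,i}}$ times the $i$th standard basis vector. By (2), the vectors $\mathbf w_i=\mathbf B\mathbf d_i$ form an orthonormal basis of the range of $\mathbf B$. Also, $\mathbf w_i^\dagger\mathbf G\mathbf w_k=\mathbf d_i^\dagger\mathbf A^\dagger\mathbf A\mathbf d_k$ equals $g_i$ for $i=k$ and $0$ otherwise. Hence $\gamma^2=\sum_ig_i^2>0$.

*2) The shares:* In this basis, the diagonal entries of $\mathbf K=\mathbf B\mathbf Q_n^*\mathbf B^\dagger$ are $x_i=q_i^*\lambda_{w,i}/\sigma_w^2$. Hadamard's determinant inequality and the definition of $F_n$ give, respectively,
$$\sum_i\psi(x_i)\le\Psi(\mathbf K)\le\frac\delta n,\qquad \sum_ig_ix_i=\operatorname{tr}(\mathbf A\mathbf Q_n^*\mathbf A^\dagger)\ge F_n.\tag{8}$$
Thus $x_i\to0$ and $\psi(x_i)=(1+o(1))x_i^2/2$. Put $y_i=x_i\sqrt{n/(2\delta)}$. By (8) and Theorem 1, $\sum_iy_i^2\le1+o(1)$ and $\sum_ig_iy_i\ge\gamma-o(1)$. Therefore
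$$\sum_i\Big(y_i-\frac{g_i}\gamma\Big)^2=\sum_iy_i^2-\frac2\gamma\sum_ig_iy_i+1\le o(1),$$
and so $\frac n\delta\psi(x_i)\to g_i^2/\gamma^2$. These limits sum to $1$, so (8) forces $\frac n\delta\Psi(\mathbf K)\to1$. Hence $c_{i,n}\to c_i=g_i^2/\gamma^2$, and
$$\sum_i\sqrt{2c_i}\,g_i=\sqrt2\,\gamma=L.\qquad∎$$
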